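\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\cov}{{\rm Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\title{On the truncation dimension and the worst-case cost of\\ Monte Carlo integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a square-integrable function $f$ on $[0,1]^d$ can be evaluated at cost $d$, and re-evaluated at cost $i$ after a change in its first $i$ arguments. I determine the optimal worst-case expected cost of estimating its integral with mean square error at most $\epsilon^2$, over all $f$ whose variance times truncation dimension is at most $n\epsilon^2$, where $n\ge1$. This cost is $d+n\ln(\min(d,n))/(2\ln^22)$, up to an additive error of at most $2n$. The upper bound is attained by an explicit unbiased estimator. The lower bound holds for all adaptive randomized algorithms based on function values, and shows that the logarithmic factor in the known multilevel Monte Carlo bound cannot be removed. For arbitrary strictly increasing costs and given positive bounds on the truncation variances, the same estimator, suitably tuned, is within $4.1\%$ of the optimal worst-case cost, plus the cost of one evaluation.
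\end{abstract}

\section{Introduction}

Many simulation models have a large number of random inputs of unequal importance. The length of a queue at closing time, for instance, depends far more on the last arrivals than on the first ones. Changing only the important inputs is often much cheaper than running the model afresh. It is then natural to ask how much work can be saved by reusing the other inputs.

This paper answers this question, in the worst-case sense, for the estimation of $I(f):=E(f(U))$, where $U$ is uniform on $[0,1]^d$ and $f$ is square-integrable. The importance of the first variables is measured by the truncation dimension $d_t$ of \citet{Owen03}, a variant of the effective dimension of \citet{CMO97}. Write $S(f):=d_t\var(f(U))$, and assume that re-evaluating $f$ after a change in its first $i$ arguments costs $i$.

Using the multilevel Monte Carlo (MLMC) method of \citet{Giles08}, \citet[Theorem~3.1]{K21} achieves variance at most $\epsilon^2$ at expected cost $O(d+\ln(d)S(f)\epsilon^{-2})$. He bounds the work-normalized variance of his estimator, i.e., the product of its variance and expected cost, by $144\lceil\log_2d\rceil S(f)$. He also proves a lower bound of order $d+S(f)\epsilon^{-2}$, which is smaller by a logarithmic factor and covers only a class of MLMC estimators. The randomized dimension reduction method has asymptotic work-normalized variance at most $2(1+\ln d)S(f)$, and this remains true with a smaller quantity in place of $S(f)$ \citep[Proposition~2.6]{K20}. The best parameters of that method are known \citep[Theorem~3.1]{K20}, but this does not bound the performance of other algorithms. Lower bounds for general randomized algorithms are given by \citet{BG14}, who study convergence exponents for infinite-dimensional integration in weighted Hilbert spaces.

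The main result of this paper closes the logarithmic gap and identifies the leading constant. Set
\[
\kappa:=\frac1{2\ln^22}=1.0406\ldots
\]
Let $T^*$ be the optimal worst-case expected cost of achieving mean square error at most $\epsilon^2$ on all $f$ with $S(f)\le\bar S$. Then, for every $d\ge1$ and every $\epsilon>0$ such that $n:=\bar S\epsilon^{-2}\ge1$,
\begin{equation}\label{eq:main}
\big|T^*-d-\kappa\,n\ln(\min(d,n))\big|\le2n.
\end{equation}
Section~\ref{se:alg} gives an unbiased estimator that attains the upper bound. For $n=d$, it uses no information on $f$ and has work-normalized variance at most $(\kappa\ln d+5/2)S(f)$. Section~\ref{se:lower} proves the lower bound for all algorithms based on function values, including adaptive, nonlinear and biased ones. The hard integrands are sums of univariate step functions, so faster algorithms may exist under smoothness assumptions. Section~\ref{se:profiles} considers arbitrary strictly increasing costs and given positive bounds on the truncation variances. It shows that the estimator is then optimal up to the factor $\kappa$ and the cost of one evaluation.

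Several ingredients come from earlier work. Redrawing variables with nested periods is the principle of the deterministic dimension reduction algorithm of \citet[Section~5]{K20}, and is a form of splitting \citep[Section~V.5]{AG07}. Binary splitting at geometrically spaced times is used by \citet{GH22}. I round the periods by the power-of-two technique that \citet{Roundy85} introduced for lot sizing, in the randomized form of \citet{TB01}. Their approximation ratio is $\sqrt\kappa$. The use of random integrands in lower bounds goes back to \citet{Bakh59}, and my treatment of adaptive algorithms under a Gaussian measure follows \citet{Was86} and \citet{TWW88}. The main new step is a potential function argument (Lemmas~\ref{le:psi} and~\ref{le:tree}) showing that no choice of points and weights avoids the factor $\kappa$.

\section{Preliminaries}

\subsection{The ANOVA decomposition}

All integrands are real-valued, Borel measurable and square-integrable. The following facts can be found in \citet{Sobol01}. One can write $f=\sum_{Y\subseteq\{1,\dots,d\}}f_Y$, where $f_Y$ depends only on the variables indexed by $Y$ and has zero integral in each of them. The variables $f_Y(U)$ are uncorrelated, $f_\emptyset=I(f)$ and, for $J\subseteq\{1,\dots,d\}$,
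\begin{equation}\label{eq:cond}
E(f(U)\mid U_j,\,j\in J)=\sum_{Y\subseteq J}f_Y(U).
\end{equation}
Let $\sigma_Y^2:=\var(f_Y(U))$. From now on, sums over $Y$ range over nonempty sets. Define
\[
S(f):=\sum_Y\max(Y)\sigma_Y^2,\qquad D(i):=\sum_{Y:\,\max(Y)>i}\sigma_Y^2\quad(0\le i\le d).
\]
The truncation dimension is $d_t:=S(f)/\var(f(U))$ when the denominator is positive. I call the $D(i)$ the truncation variances. Proposition~\ref{pr:cov} recalls a classical covariance formula.

\begin{proposition}\label{pr:cov}
Let $U'$ be obtained from $U$ by keeping the components indexed by $J$ and redrawing the others independently. Then $\cov(f(U),f(U'))=\sum_{Y\subseteq J}\sigma_Y^2$.
\end{proposition}
\begin{proof}
Given $(U_j)_{j\in J}$, the variables $f(U)$ and $f(U')$ are independent and have the same mean \eqref{eq:cond}. Their covariance is therefore the variance of \eqref{eq:cond}.
\end{proof}

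For a positive integer $M$ and $y\in[0,1]$, let $\pi_M(y):=\min(\lfloor My\rfloor+1,M)$. An \emph{additive step function} is a function of the form $f(x)=\sum_{i=1}^dg_i(\pi_M(x_i))$ for some $M$. For such a function, $\sigma_Y=0$ when $|Y|\ge2$.

\subsection{Algorithms and their cost}

Fix real numbers $0=t_0<t_1<\dots<t_d$ and set $c_i:=t_i-t_{i-1}$. An \emph{algorithm} draws a random seed and evaluates $f$ at successive points of $[0,1]^d$. Each point, the decision to stop, and the output are measurable functions of the seed and of the values observed so far. The first evaluation costs $t_d$. A later evaluation at $x$ costs $t_i$, where $i$ is the smallest positive integer such that $x$ shares its last $d-i$ components with some earlier point. Other operations are free.

For a class $\mathcal F$ of integrands and $\epsilon>0$, consider the algorithms that, for every $f\in\mathcal F$, stop almost surely and estimate $I(f)$ with mean square error at most $\epsilon^2$. Let $T^*(\mathcal F,\epsilon)$ be the infimum, over these algorithms, of the supremum over $f\in\mathcal F$ of the expected cost. The bound \eqref{eq:main} is proved under the following assumption.
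\begin{description}
\item[Assumption 1 (A1).] $t_i=i$ for $1\le i\le d$.
\end{description}

\begin{remark}
Let $f(U)$ be a function of the state at time $d$ of a Markov chain whose transitions are driven by $U_d,U_{d-1},\dots,U_1$, in this order. After a change in $U_1,\dots,U_i$, only the last $i$ transitions need to be recomputed. Thus A1 amounts to counting transitions. \citet{K21} assumes a linear bound on the re-evaluation time at the indices $2^l-1$ and $d$, and verifies it at all indices for such chains.
\end{remark}

For a finite set $X\subset[0,1]^d$, let $N_i(X)$ be the number of distinct vectors $(x_i,\dots,x_d)$ with $x\in X$, and set
\[
C(X):=\sum_{i=1}^dc_iN_i(X).
\]
An evaluation of cost $t_i$ increases each of $N_1,\dots,N_i$ by at most one and leaves $N_{i+1},\dots,N_d$ unchanged. Hence a run whose set of evaluation points is $X$ costs at least $C(X)$.

\section{The algorithm}\label{se:alg}

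The algorithm has parameters $0<r_1\le\dots\le r_d$. Draw $\Theta$ uniformly on $[0,1)$. For $1\le i\le d$, let $h_i$ be the largest number of the form $2^{k+\Theta}$, $k\in\mathbb Z$, that does not exceed $2r_i\ln2$. The numbers $p_i:=h_i/h_1$ are powers of two, with $1=p_1\le\dots\le p_d$. Set $K:=\lceil1/h_1\rceil$ and proceed as follows.
\begin{enumerate}
\item Draw $V^{(0)}$ uniformly on $[0,1]^d$ and evaluate $f(V^{(0)})$.
\item For $1\le k\le K-1$, let $i$ be the largest index such that $p_i$ divides $k$. Obtain $V^{(k)}$ by redrawing the first $i$ components of $V^{(k-1)}$, and evaluate $f(V^{(k)})$.
\item Output
\[
\hat\phi:=\sum_{k=0}^{K-1}\min(h_1,1-kh_1)\,f(V^{(k)}).
\]
\end{enumerate}
All draws are independent of each other and of $\Theta$. Only the current point is reused, and the bookkeeping in an iteration that redraws $i$ components takes $O(i)$ arithmetic operations. Let $\hat T$ be the expected cost. Theorem~\ref{th:upper} bounds the variance and the cost for general $t_i$ and $r_i$.

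\begin{theorem}\label{th:upper}
We have $E(\hat\phi)=I(f)$,
\begin{equation}\label{eq:var}
\var(\hat\phi)\le\sum_Yr_{\min(Y)}\sigma_Y^2,
\end{equation}
and
\begin{equation}\label{eq:cost}
\hat T\le t_d+\kappa\sum_{i:\,r_i\ln2<1}\frac{c_i}{r_i}.
\end{equation}
\end{theorem}
\begin{proof}
By construction, $h_i=(2r_i\ln2)2^{-\Theta_i}$, where $\Theta_i$ is the fractional part of $\log_2(2r_i\ln2)-\Theta$. As $\Theta_i$ is uniform on $[0,1)$, we have $E(2^{-\Theta_i})=1/(2\ln2)$ and $E(2^{\Theta_i})=1/\ln2$. Thus
\begin{equation}\label{eq:round}
h_i>r_i\ln2,\qquad E(h_i)=r_i,\qquad E(1/h_i)=\kappa/r_i.
\end{equation}

Component $i$ is redrawn at iteration $k$ if and only if $p_i$ divides $k$. Denote its successive draws by $U_{i,0},U_{i,1},\dots$ For $s\in[0,1)$, let $V(s)$ be the vector whose $i$-th component is $U_{i,\lfloor s/h_i\rfloor}$. If $\lfloor s/h_1\rfloor=k$, then $\lfloor s/h_i\rfloor=\lfloor k/p_i\rfloor$, and so $V(s)=V^{(k)}$. Consequently,
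\[
\hat\phi=\int_0^1f(V(s))\,ds.
\]
Given $\Theta$, each $V(s)$ is uniform on $[0,1]^d$. Hence $E(\hat\phi\mid\Theta)=I(f)$, which shows that $\hat\phi$ is unbiased and that $\var(\hat\phi)=E(\var(\hat\phi\mid\Theta))$. By Proposition~\ref{pr:cov},
\[
\cov\big(f(V(s)),f(V(s'))\mid\Theta\big)=\sum_Y\sigma_Y^2\,{\bf1}\{\lfloor s/h_i\rfloor=\lfloor s'/h_i\rfloor\text{ for all }i\in Y\}.
\]
For fixed $s$ and $Y$, the indicator vanishes for $s'$ outside an interval of length $h_{\min(Y)}$. Integrating over $s$ and $s'$ gives $\var(\hat\phi\mid\Theta)\le\sum_Yh_{\min(Y)}\sigma_Y^2$. Together with \eqref{eq:round}, this yields \eqref{eq:var}.

An evaluation that follows a draw of the first $i$ components costs at most $c_1+\dots+c_i$. Component $i$ is drawn $\lceil1/h_i\rceil$ times. This number is at most $1+1/h_i$, and equals $1$ when $r_i\ln2\ge1$. The cost of a run is therefore at most
\begin{equation}\label{eq:run}
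t_d+\sum_{i:\,r_i\ln2<1}\frac{c_i}{h_i}.
\end{equation}
Taking expectations and using \eqref{eq:round} gives \eqref{eq:cost}.
\end{proof}

Corollary~\ref{cor:upper} specializes the theorem to linear costs, and implies the upper bound in \eqref{eq:main}.

\begin{corollary}\label{cor:upper}
Assume A1, let $n\ge1$ be a real number, and set $r_i=i/n$. Then
\begin{equation}\label{eq:varlin}
\var(\hat\phi)\le\frac1n\sum_Y\min(Y)\sigma_Y^2\le\frac{S(f)}n,
\end{equation}
and
\[
\hat T\le d+\kappa\,n\ln(\min(d,n))+\frac{3n}2.
\]
\end{corollary}
\begin{proof}
The variance bound follows from \eqref{eq:var}. The indices in \eqref{eq:cost} are $1,\dots,m$ for some $m$ with $1\le m\le\min(d,n)/\ln2$. Hence
\[
\hat T\le d+\kappa n(1+\ln m)\le d+\kappa n\ln(\min(d,n))+\kappa(1-\ln\ln2)n,
\]
and $\kappa(1-\ln\ln2)<1.43$.
\end{proof}

Taking $n=d$ gives $\hat T\var(\hat\phi)\le(\kappa\ln d+5/2)S(f)$. The sum $\sum_Y\min(Y)\sigma_Y^2$ in \eqref{eq:varlin} is the quantity that appears in \citet[Proposition~2.6]{K20}. With the fixed periods $h_i=2^{\lfloor\log_2i\rfloor}/n$, the same calculation gives the constant $1/\ln2=1.44\ldots$ in place of $\kappa$.

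\subsection{A deterministic bound on the cost}

Proposition~\ref{pr:sure} shows that the leading terms of the cost bound hold in every run.

\begin{proposition}\label{pr:sure}
In the setting of Corollary~\ref{cor:upper}, the cost never exceeds $d+\kappa n\ln(\min(d,n))+5n$.
\end{proposition}
\begin{proof}
Let $m$ be as in the previous proof and set $y_i:=nh_i/(2\ln2)$, so that $y_i\le i<2y_i$. Each $y_i$ has the form $2^ky_1$ with $k\ge0$, and $y_1>1/2$. Thus $y_1,\dots,y_m$ take at most $\log_2m+2$ distinct values, whose reciprocals sum to at most $4$. A value $y$ is taken at most $y+1$ times. It follows that $\sum_{i=1}^m1/y_i\le\log_2m+6$. By \eqref{eq:run}, the cost is at most $d+\kappa n\ln m+3n/\ln2$. The claim follows because $3/\ln2-\kappa\ln\ln2<5$.
\end{proof}

\section{The lower bound}\label{se:lower}

This section first reduces the analysis of arbitrary algorithms to a deterministic inequality on weighted sets of points, and then proves that inequality.

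\subsection{Reduction to weighted sets}

A \emph{weighted set} is a finite nonempty set $X\subset[0,1]^d$ with real weights $(w_x)_{x\in X}$ that sum to $1$. Negative weights are allowed. Given a weighted set and a positive integer $M$, let
\[
G_i:=\sum_{j=1}^M\Big(\sum_{x\in X:\,\pi_M(x_i)=j}w_x\Big)^2,\qquad1\le i\le d.
\]
Lemma~\ref{le:reduction} turns a tradeoff between $C(X)$ and the $G_i$ into a lower bound on $T^*$. It does not require A1.

\begin{lemma}\label{le:reduction}
Let $b_1,\dots,b_d\ge0$ and $\Lambda,B>0$. Suppose that, for all weighted sets and all $M$,
\begin{equation}\label{eq:hyp}
C(X)+\Lambda\sum_{i=1}^db_iG_i\ge B.
\end{equation}
If $\mathcal F$ contains every additive step function such that $\sigma_{\{i\}}^2\le b_i$ for all $i$, then $T^*(\mathcal F,\epsilon)\ge B-\Lambda\epsilon^2$.
\end{lemma}
\begin{proof}
Fix $\rho\in(0,1)$ and define $\tau>0$ by $\Lambda\tau^2(1-\rho)^2=B$. Let $M$ be large enough that $3\Lambda\sum_ib_i/M\le(\rho^3-\rho^4)B$. Consider the random additive step function
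\[
F(x):=\tau\xi_0+\sum_{i=1}^d\sqrt{\rho b_i}\,\xi_{i,\pi_M(x_i)},
\]
where $\xi_0$ and the $\xi_{i,j}$ are independent standard Gaussian variables. The variance $\sigma_{\{i\}}^2$ associated with $F$ is at most $\rho b_iM^{-1}\sum_j\xi_{i,j}^2$. By the law of large numbers, the event $\mathcal E$ that $\sigma_{\{i\}}^2\le b_i$ for all $i$ has probability tending to $1$ as $M\to\infty$. On this event, $F\in\mathcal F$.

For a deterministic finite set $X$, possibly empty, let $v(X)$ be the conditional variance of $I(F)$ given $(F(x))_{x\in X}$. I first show that
\begin{equation}\label{eq:post}
C(X)+\Lambda v(X)\ge B':=\rho^4B.
\end{equation}
Because the variables involved are centered and jointly Gaussian, there are real numbers $w_x$ such that $v(X)=E((I(F)-\sum_xw_xF(x))^2)$. Let $W:=\sum_xw_x$, and let $w_{i,j}$ be the sum of the $w_x$ with $\pi_M(x_i)=j$. Then
\[
v(X)=\tau^2(1-W)^2+\rho\sum_{i=1}^db_i\sum_{j=1}^M\Big(w_{i,j}-\frac1M\Big)^2.
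\]
If $|1-W|\ge1-\rho$, then $\Lambda v(X)\ge B$ and \eqref{eq:post} holds. Otherwise $\rho<W<2$, and the weights $w_x/W$ make $X$ a weighted set. With $G_i$ defined by these weights,
\[
\sum_{j=1}^M\Big(w_{i,j}-\frac1M\Big)^2=W^2G_i+\frac{1-2W}M\ge\rho^2G_i-\frac3M.
\]
By \eqref{eq:hyp}, $C(X)+\Lambda v(X)\ge\rho^3B-3\Lambda\sum_ib_i/M$, and \eqref{eq:post} holds again.

Consider now an algorithm with mean square error at most $\epsilon^2$ and expected cost at most $T<\infty$ on $\mathcal F$. Fix $A>0$. Run the algorithm on $F$ with an independent seed, and interrupt it, with output $0$, as soon as its cost reaches $A$. Each evaluation costs at least $t_1$, so the number of evaluations is bounded. Let $X$ be the set of evaluation points of this run, let $\phi$ be its output, and set
\[
\mathcal L:=\min\big(A,\;C(X)+\Lambda(\phi-I(F))^2\big).
\]
If the run is interrupted, the uninterrupted run costs at least $A$. Thus, on $\mathcal E$, the variable $\mathcal L$ is almost surely at most the cost of the uninterrupted run plus $\Lambda$ times its squared error. Hence
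\begin{equation}\label{eq:lossup}
E(\mathcal L)\le T+\Lambda\epsilon^2+A\,(1-P(\mathcal E)).
\end{equation}

Let $\mathcal H$ be the $\sigma$-field generated by the seed and the observed values. Given $\mathcal H$, the variable $I(F)$ is Gaussian with variance $v(X)$. This follows by induction on the number of evaluations. Indeed, given the past, the decision to stop is known, and the next observation is a known linear form in the Gaussian vector $\xi$. Conditioning on it keeps $\xi$ Gaussian, and changes its covariance matrix in a way that depends on the linear form but not on the observed value. The covariance matrix is thus the same as if the points had been fixed in advance.

Let $Z$ be a standard Gaussian variable independent of everything else. For real $\delta$ and $v\ge0$, the variable $(\delta+\sqrt vZ)^2$ stochastically dominates $vZ^2$. Set $\alpha:=C(X)/(C(X)+\Lambda v(X))$. Since $\phi$ and $X$ are determined by $\mathcal H$,
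\begin{align*}
E(\mathcal L\mid\mathcal H)
&\ge E\big(\min(A,\,C(X)+\Lambda v(X)Z^2)\mid\mathcal H\big)\\
&\ge E\big(\min(A,\,\alpha B'+(1-\alpha)B'Z^2)\mid\mathcal H\big)\\
&\ge\alpha\min(A,B')+(1-\alpha)E(\min(A,B'Z^2))\\
&\ge E(\min(A,B'Z^2)).
\end{align*}
The second inequality uses \eqref{eq:post}, the third the concavity of $\min(A,\cdot)$, and the fourth Jensen's inequality. Combining this with \eqref{eq:lossup} and letting $M\to\infty$ gives $T+\Lambda\epsilon^2\ge E(\min(A,\rho^4BZ^2))$. It remains to let $A\to\infty$, and then $\rho\to1$.
\end{proof}

\subsection{An inequality for weighted sets}

The vectors $(x_i,\dots,x_d)$, for $x\in X$ and $1\le i\le d$, form a forest in which the weight of a node is shared among its children. To match the parameters of Corollary~\ref{cor:upper} exactly, the weights at level $i$ would have to be proportional to $i$. However, a weight can change only when a node branches. The potential function in Lemma~\ref{le:psi} measures the resulting loss. Set
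\[
\lambda:=2\sqrt\kappa=\frac{\sqrt2}{\ln2},\qquad a:=\frac32-\frac1{\ln2}=0.0573\ldots
\]

\begin{lemma}\label{le:psi}
There is a continuously differentiable function $\psi:\mathbb R\to[a,2a]$ with the following property. Let $\chi(z):=\psi(z)-z\psi'(z)$. Then, for $k\ge1$ and real numbers $z_1,\dots,z_k$ with sum $z$,
\begin{equation}\label{eq:sub}
\psi(z)\le\sum_{j=1}^k\psi(z_j),
\end{equation}
and
\begin{equation}\label{eq:drift}
\sum_{j=1}^k\chi(z_j)\le k-\lambda z+z^2.
\end{equation}
\end{lemma}
\begin{proof}
On the interval $J:=[1/\sqrt2,\sqrt2]$, set
\[
\psi(z):=1+\lambda z\ln z-z^2+\Big(\frac3{\sqrt2}-\lambda\Big)z.
\]
Then $\psi'(z)=\lambda\ln z-2z+3/\sqrt2$ and $\chi(z)=q(z):=1-\lambda z+z^2$ on $J$. Since $\lambda\ln\sqrt2=1/\sqrt2$, the derivative $\psi'$ vanishes at both endpoints of $J$. It is concave, hence nonnegative on $J$. Moreover,
\[
\psi(1/\sqrt2)=q(1/\sqrt2)=a,\qquad\psi(\sqrt2)=q(\sqrt2)=2a.
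\]
Extend $\psi$ by $a$ to the left of $J$ and by $2a$ to the right. The extension is continuously differentiable, with values in $[a,2a]$. Inequality \eqref{eq:sub} is trivial for $k=1$. For $k\ge2$, its left-hand side is at most $2a$ and its right-hand side is at least $2a$.

The function $\chi$ equals $q$ on $J$, equals $q(1/\sqrt2)$ to the left of $J$, and equals $q(\sqrt2)$ to the right. As $q$ is convex and attains its minimum at $\lambda/2\in J$, we have $\chi\le q$ and $\chi\le2a$ on $\mathbb R$. The first bound is \eqref{eq:drift} for $k=1$. If $k\ge2$, then $k(1-2a)>1.7>\kappa$, and so
\[
\sum_{j=1}^k\chi(z_j)\le2ak\le k-\kappa=k-\frac{\lambda^2}4\le k-\lambda z+z^2.\qedhere
\]
\end{proof}

Lemma~\ref{le:tree} is obtained by following the potential through the levels of the forest.

\begin{lemma}\label{le:tree}
Let $2\le m\le d$ and $\beta>0$. For every weighted set and every $M$,
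\[
\sum_{i=1}^mN_i(X)+\beta^2\sum_{i=2}^m\frac{G_i}{i(i+1)}\ge\lambda\beta\ln\frac{m+1}2.
\]
\end{lemma}
\begin{proof}
Write $N_i$ for $N_i(X)$. Let $\mathcal P_i$ be the partition of $X$ according to the value of $(x_i,\dots,x_d)$. It has $N_i$ classes. Denote by $w(e)$ the total weight of a class $e$ and, for $s>0$, set
\[
\Psi_i(s):=\sum_{e\in\mathcal P_i}s\,\psi\Big(\frac{\beta w(e)}s\Big).
\]
Each class of $\mathcal P_{i+1}$ is a union of classes of $\mathcal P_i$. Thus, by \eqref{eq:sub},
\begin{equation}\label{eq:mono}
\Psi_{i+1}(s)\le\Psi_i(s).
\end{equation}

The value of $\pi_M(x_i)$ is constant on each class of $\mathcal P_i$. Group the classes according to this value, and apply \eqref{eq:drift} to the numbers $\beta w(e)/s$ in each nonempty group. The total weights of the groups sum to $1$, and their squares sum to $G_i$. Hence
\[
\Psi_i'(s)=\sum_{e\in\mathcal P_i}\chi\Big(\frac{\beta w(e)}s\Big)\le N_i-\frac{\lambda\beta}s+\frac{\beta^2G_i}{s^2}.
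\]
Integrating over $[i,i+1]$ gives
\[
\Psi_i(i+1)-\Psi_i(i)\le N_i-\lambda\beta\ln\frac{i+1}i+\frac{\beta^2G_i}{i(i+1)}.
\]
Summing over $2\le i\le m$ and using \eqref{eq:mono} with $s=i+1$ for $2\le i<m$, we get
\[
\Psi_m(m+1)-\Psi_2(2)\le\sum_{i=2}^mN_i-\lambda\beta\ln\frac{m+1}2+\beta^2\sum_{i=2}^m\frac{G_i}{i(i+1)}.
\]
The lemma follows because $\Psi_m(m+1)\ge0$ and $\Psi_2(2)\le4aN_2\le N_1$.
\end{proof}

\subsection{The optimal cost}

Theorem~\ref{th:main} combines the upper and lower bounds, and implies \eqref{eq:main}.

\begin{theorem}\label{th:main}
Assume A1. Let $\bar S,\epsilon>0$ be such that $n:=\bar S\epsilon^{-2}\ge1$, and let $\mathcal F$ be the class of square-integrable functions on $[0,1]^d$ with $S(f)\le\bar S$. Then
\[
-2n\le T^*(\mathcal F,\epsilon)-d-\kappa\,n\ln(\min(d,n))\le\frac{3n}2.
\]
The same bounds hold for the subclass of additive step functions in $\mathcal F$.
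\end{theorem}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:upper}. For the lower bound, set $m:=\min(d,\lfloor n\rfloor)$ and $\ell:=\ln((m+1)/2)$. I claim that, for either class,
\begin{equation}\label{eq:claim}
T^*\ge d-m+\kappa n\ell.
\end{equation}
If $m=1$, apply Lemma~\ref{le:reduction} with all $b_i=0$, $B=d$ and $\Lambda=\epsilon^{-2}$.

If $m\ge2$, let $b_i:=\bar S/(\ell\,i(i+1))$ for $2\le i\le m$, and $b_i:=0$ otherwise. An additive step function with $\sigma_{\{i\}}^2\le b_i$ for all $i$ satisfies
\[
S(f)\le\sum_{i=1}^dib_i=\frac{\bar S}\ell\sum_{i=2}^m\frac1{i+1}\le\bar S.
\]
Take $\beta:=\lambda n/2$ and $\Lambda:=\beta^2\ell/\bar S$. Since $N_i(X)\ge1$ for $i>m$, Lemma~\ref{le:tree} shows that \eqref{eq:hyp} holds with $B=d-m+\lambda\beta\ell$. By Lemma~\ref{le:reduction},
\[
T^*\ge d-m+\ell\Big(\lambda\beta-\frac{\beta^2}n\Big)=d-m+\frac{\lambda^2}4n\ell,
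\]
which is \eqref{eq:claim}.

As $m\le n$ and $m+1\ge\min(d,n)$, it follows from \eqref{eq:claim} that
\[
T^*\ge d+\kappa n\ln(\min(d,n))-(1+\kappa\ln2)n.
\]
Finally, $1+\kappa\ln2<2$.
\end{proof}

In particular, $T^*\sim\kappa\ln(d)\bar S\epsilon^{-2}$ as $d\to\infty$, uniformly over $n\ge d$. Hence no algorithm can replace the factor $\ln(d)$ in the upper bound of \citet{K21} by $o(\ln d)$ over this class.

\section{General costs and variance profiles}\label{se:profiles}

This section drops A1 and assumes that a bound on each truncation variance is known. Let $\nu_0,\dots,\nu_{d-1}$ be positive numbers, let $\nu_d:=0$, and let $\mathcal F_\nu$ be the class of square-integrable functions such that $D(i)\le\nu_i$ for $0\le i\le d$.

Let $\nu'_i$ be the value at $t_i$ of the greatest convex minorant of the points $(t_j,\nu_j)$, $0\le j\le d$. Set
\[
b_i:=\nu'_{i-1}-\nu'_i\quad(1\le i\le d),\qquad R:=\Big(\sum_{i=1}^d\sqrt{b_ic_i}\Big)^2.
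\]
This construction is taken from \citet[Theorem~3.1]{K20}, where it serves to tune the randomized dimension reduction method. By convexity, $b_i/c_i$ is nonincreasing in $i$. As $\nu'_{d-1}>0=\nu'_d$, all the $b_i$ are positive. Moreover, $\nu'_i=\nu_i$ for $i=0$ and for every $i$ such that $b_i/c_i>b_{i+1}/c_{i+1}$. Theorem~\ref{th:profile} shows that $R$ governs the worst-case cost of all algorithms.

\begin{theorem}\label{th:profile}
For $\epsilon>0$,
\[
R\epsilon^{-2}\le T^*(\mathcal F_\nu,\epsilon)\le t_d+\kappa R\epsilon^{-2}.
\]
The upper bound is achieved by $\hat\phi$ with $r_i=\epsilon^2\sqrt{c_i/(Rb_i)}$. The constant $\kappa$ cannot be replaced by a smaller absolute constant.
\end{theorem}
\begin{proof}
The sequence $(r_i)$ is nondecreasing. Set $r_0:=0$, and note that $\nu_i=\nu'_i$ whenever $r_{i+1}>r_i$. By \eqref{eq:var}, for $f\in\mathcal F_\nu$,
\begin{align*}
\var(\hat\phi)&\le\sum_Yr_{\max(Y)}\sigma_Y^2=\sum_{i=0}^{d-1}(r_{i+1}-r_i)D(i)\\
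&\le\sum_{i=0}^{d-1}(r_{i+1}-r_i)\nu'_i=\sum_{i=1}^dr_ib_i=\epsilon^2.
\end{align*}
Since $\sum_ic_i/r_i=R\epsilon^{-2}$, the upper bound follows from \eqref{eq:cost}.

An additive step function with $\sigma_{\{i\}}^2\le b_i$ for all $i$ satisfies $D(i)\le\nu'_i\le\nu_i$, and so belongs to $\mathcal F_\nu$. On a weighted set, $\pi_M(x_i)$ takes at most $N_i(X)$ values. The Cauchy--Schwarz inequality gives $G_i\ge1/N_i(X)$, whence
\[
c_iN_i(X)+\Lambda b_iG_i\ge2\sqrt{\Lambda b_ic_i}.
\]
Thus \eqref{eq:hyp} holds with $B=2\sqrt{\Lambda R}$. Lemma~\ref{le:reduction} with $\Lambda=R\epsilon^{-4}$ yields the lower bound.

For the last assertion, assume A1, let $d\ge2$, and take $\nu_i=1/(i+1)-1/(d+1)$. Then $\nu'=\nu$, $b_i=1/(i(i+1))$ and $R\le(1+\ln d)^2$. Set $\ell:=\ln((d+1)/2)$ and $\beta:=\lambda\ell\epsilon^{-2}/2$. By Lemma~\ref{le:tree} with $m=d$, \eqref{eq:hyp} holds with $\Lambda=\beta^2$ and $B=\lambda\beta\ell$. Hence $T^*(\mathcal F_\nu,\epsilon)\ge\kappa\ell^2\epsilon^{-2}$. Letting $\epsilon\to0$, and then $d\to\infty$, completes the proof.
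\end{proof}

\subsection{A univariate example}

Suppose that A1 holds, that $f$ depends only on its $i$-th argument, and that $S(f)\le\bar S$. Set $n:=\bar S\epsilon^{-2}$. If $i$ is known, averaging $f$ over $\lceil n/i\rceil$ draws of this argument gives variance at most $\epsilon^2$ at cost at most $d+n$. One might hope to find $i$ by a pilot run and do almost as well. Proposition~\ref{pr:univ} shows that, when $i$ is unknown, the logarithm reappears. Its proof is a bump function argument in the manner of \citet{Bakh59}.

\begin{proposition}\label{pr:univ}
Assume A1 and $n\ge2$. Consider an algorithm with mean square error at most $\epsilon^2$ on every $f$ that depends on at most one variable and satisfies $S(f)\le\bar S$. Its expected cost on $f=0$ is at least $(n/4)\ln(\min(d,n/2))$.
\end{proposition}
\begin{proof}
Let $X$ be the set of evaluation points for $f=0$, and let $m:=\min(d,\lfloor n/2\rfloor)$. Fix $i\le m$ and set $p:=2i/n$. Identify the endpoints of $[0,1]$, and let $J$ be a uniformly placed arc of length $p$, independent of the seed. The functions
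\[
f_\pm(x):=\pm\sqrt{\bar S/(ip)}\;{\bf1}\{x_i\in J\}
\]
satisfy $S(f_\pm)\le\bar S$ and $I(f_\pm)=\pm\sqrt2\,\epsilon$. With probability at least $1-pE(N_i(X))$, no $x\in X$ has $x_i\in J$. The runs on $f_+$ and $f_-$ with the same seed then have the same output, and the average of their squared errors is at least $2\epsilon^2$. Hence $2(1-pE(N_i(X)))\le1$, i.e., $E(N_i(X))\ge n/(4i)$. Summing over $i\le m$ gives $E(C(X))\ge(n/4)\ln(m+1)$.
\end{proof}

\end{document}
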